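# Variance Reduced Online Sampling with Limited Memory: One Pass Matches the Best Stratification in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

Online pairwise learning replaces the history of a stream by a small buffer, and the variance of that buffer limits the regret. AlQuabeh, Mukhoty and Gu proposed to stratify the buffer. They posed the problem of keeping the variance-optimal strata at every step and treated it with a clustering heuristic. We prove that a weighted buffer of $O(s)$ examples, updated in one pass over an arbitrary stream, can have at every step no more variance than the best $s$-point stratified sample chosen offline. There is no dependence on the dimension or on the length of the stream. The result is a case of a theorem for arbitrary families of functions. For a kernel with empirical eigenvalues $\lambda_j$, the buffer is an unbiased probability measure on at most $16s$ examples with mean squared discrepancy $O(s^{-1}\sum_{j\ge s}\lambda_j)$. Up to a constant factor in size, it matches every negatively correlated offline design on every dataset. We derive regret bounds that require neither independent examples nor independence between the model and the buffer.

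## 1. Introduction

In AUC maximization, metric learning and ranking, the loss compares two examples. An online learner is charged for pairing each new example with all earlier ones. Exact online gradient descent (OGD) must therefore store the whole stream and compute $O(T^2)$ gradients.

Buffer methods avoid this cost. Zhao et al. (2011) and Kar et al. (2013) keep a uniform reservoir of $s$ examples, whose variance decays as $1/s$ however structured the data are. AlQuabeh, Mukhoty and Gu (2023) observed that stratification can do better when the gradient is smooth in the data. They formulated the search for the best strata at each step and approached it by threshold clustering. They did not compare the resulting variance with the optimum.

Such a comparison is difficult because an offline sampler sees all the data before choosing strata, sampling rates or control variates. An online sampler must discard examples before it knows which structure will matter. It also compresses its own output again and again, so its errors accumulate. The usual remedy, merge-and-reduce, loses factors logarithmic in the length of the stream.

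We show that only a constant factor need be lost (Table 1).

**Table 1.** Mean squared errors of samples of size $O(s)$, up to constants. The quantities $\mathrm{Strat}_s$ and $\mathrm{tail}_s$ are defined in Section 2.2.

| Method | Target | Scheme | Convex weights | Error |
|---|---|---|---|---|
| Uniform reservoir | any function | online | yes | variance$/s$ |
| Best stratification | Lipschitz | offline | yes | $\mathrm{Strat}_s$ |
| AlQuabeh et al. (2023) | Lipschitz | online | yes | not compared with $\mathrm{Strat}_s$ |
| Hayakawa et al. (2022) | kernel | features computed first | yes | $\mathrm{tail}_s$ |
| Dolbeault et al. (2023) | kernel | offline | no | $\mathrm{tail}_s/s$ |
| **This paper** | Lipschitz | online | yes | $\mathrm{Strat}_s$ |
| **This paper** | kernel | online | yes | $\mathrm{tail}_s/s$ |

Our contributions are the following.

- We introduce *harmonic reservoir sampling*. For any family of functions, its variance is controlled by the best $s$-dimensional approximation of the family on the data seen so far. The algorithm never computes that approximation.
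- On every dataset, with a constant factor more points, it matches all stratified designs and, for kernels, all negatively correlated designs. For Lipschitz functions in fixed dimension it matches all offline randomized algorithms.
- For every function, whether or not it belongs to the family, its variance is at most a constant times that of uniform sampling.
- We convert the variance bounds into all-pairs regret bounds, taking account of the dependence between model and buffer.

Section 2 sets up the problem and Section 3 describes the method. Section 4 states the guarantees, Section 5 reviews earlier work and Section 6 concludes. All proofs are in Appendix A.

## 2. Problem Setting

The stream $z_1,z_2,\dots\in\mathcal Z$ is arbitrary but fixed in advance. Expectations are over the coins of the algorithm. All functions take values in real Hilbert spaces.

A buffer gives a weight $q_i\ge0$ to each past example and stores only the examples of positive weight. After $t$ examples, write

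$$\mu_tf=\frac1t\sum_{i\le t}f(z_i),\qquad \hat\mu_tf=\frac1t\sum_{i\le t}q_if(z_i),\qquad \mathbb V_t(f)=\mathbb E\|\hat\mu_tf-\mu_tf\|^2 .$$

The buffer is *unbiased* if $\mathbb Eq_i=1$ for all $i\le t$. If $\phi$ is the feature map of a kernel, then $\mathbb V_t(\phi)$ is the mean square of the maximum mean discrepancy between the buffer and the history.

Models lie in a closed convex set $\mathcal W$ of diameter $R$ in a Hilbert space $\mathcal H$. The all-pairs loss, the buffer loss and the regret against a fixed $w^*\in\mathcal W$ are

$$L_t(w)=\mu_{t-1}\ell(w,z_t,\cdot),\qquad \bar L_t(w)=\hat\mu_{t-1}\ell(w,z_t,\cdot),\qquad \mathcal R_T=\sum_{t=2}^T\big(L_t(w_{t-1})-L_t(w^*)\big).$$

### 2.1 Assumptions

These assumptions are needed only for the regret bounds.

**Assumption 1 (Convexity).** Each $\ell(\cdot,z,z')$ is convex on $\mathcal H$, with subgradients of norm at most $G$ on $\mathcal W$.

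**Assumption 2 (Smoothness and curvature).** Each $\ell(\cdot,z,z')$ is $M$-smooth and $\alpha$-strongly convex on $\mathcal H$. The set $\mathcal Z$ lies in a Hilbert space, and $z'\mapsto\nabla\ell(w,z,z')$ is $M$-Lipschitz for all $w\in\mathcal W$ and all $z$.

**Assumption 3 (Kernel).** For all $w\in\mathcal W$ and all $z$, the function $\ell(w,z,\cdot)$ has norm at most $B$ in a given reproducing kernel Hilbert space (RKHS) on $\mathcal Z$.

For example, the square AUC loss with a bounded kernel $k_0$ satisfies Assumption 3 for the kernel $\mathbf 1[y=y'](1+k_0(x,x'))^2$.

### 2.2 Preliminaries

**The best stratification.** Let the data lie in a Hilbert space. Partition $\{1,\dots,t\}$ into strata $C_j$ with centroids $\bar z_j$. Draw $n_j\ge1$ independent uniform examples from $C_j$, where $\sum_jn_j\le s$. Define

$$\mathrm{Strat}_s(t)=\min_{(C_j),(n_j)}\ \sum_j\frac{|C_j|}{t^2n_j}\sum_{i\in C_j}\|z_i-\bar z_j\|^2 .$$

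The sum is the largest variance of the stratified estimator over 1-Lipschitz functions, and $f(z)=z$ attains it. With all $n_j=1$ it is the objective in Section 3.2 of AlQuabeh et al. (2023).

In any metric space, let $\mathrm{med}_s(t)=\inf_{|C|\le s}\frac1t\sum_{i\le t}\mathrm{dist}(z_i,C)$, with centers taken in the ambient space.

**Residuals.** Stratification approximates functions by combinations of $s$ indicators. We allow any $s$ basis vectors.

Let $\mathcal F$ be a family of functions and $J$ a finite index set. A vector $r\in\mathbb R_+^J$ is an *$s$-residual of $\mathcal F$ on $J$* if there are $a_1=\mathbf 1,a_2,\dots,a_s\in\mathbb R^J$ such that every $f\in\mathcal F$ has coefficients $\beta_1,\dots,\beta_s$ in its target space with

$$\Big\|f(z_i)-\sum_{j=1}^sa_j(i)\beta_j\Big\|\le r_i\qquad(i\in J).$$

The restriction of a residual to a subset of $J$ is again a residual. Let $\mathrm{res}_s(\mathcal F,t)$ be the infimum of $\frac1t\sum_ir_i$ over the $s$-residuals on $\{1,\dots,t\}$.

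For a single feature map $\phi$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\frac1t(\langle\phi(z_i),\phi(z_j)\rangle)_{i,j\le t}$, and put $\mathrm{tail}_s(t)=\sum_{j\ge s}\lambda_j$.

**Lemma 1.** $\mathrm{med}_s(t)^2/s\le\mathrm{Strat}_s(t)$ and $\mathrm{res}_s(\phi,t)^2\le\mathrm{tail}_s(t)$.

The proof is in Appendix A.1. Below, $K_f$ denotes the Gram matrix of the vectors $f(z_i)$, and $\langle A,A'\rangle=\operatorname{tr}(AA')$ for symmetric matrices.

## 3. Proposed Method

The method has two parts. A *rule* inspects some stored examples and proposes directions in which their weights can move with little effect on the functions of interest. A random *transfer* then moves along one of these directions. Fix $s\ge32$ and put $m=8s$.

### 3.1 Unbiased Weight Transfers

Let $S$ be a set of $m$ stored examples. A nonzero symmetric matrix $\Sigma\in\mathbb R^{S\times S}$ is *admissible* if

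$$\Sigma\mathbf 1=0\qquad\text{and}\qquad0\preceq\Sigma\preceq2\operatorname{diag}(\Sigma).$$

Write $\Sigma=\sum_jv_jv_j^\top$ with all $v_j\neq0$, and set

$$\rho_j=\min_{i:\,v_j(i)\ne0}\frac{q_i}{|v_j(i)|},\qquad\theta=\Big(\sum_j\rho_j^{-2}\Big)^{-1}.$$

A transfer draws $j$ with probability $\theta\rho_j^{-2}$ and adds $\Delta=\pm\rho_jv_j$ to the weights, with a fair random sign. Given the past, $\Delta$ is symmetric and satisfies

$$\sum_i\Delta_i=0,\qquad|\Delta_i|\le q_i,\qquad\Gamma:=\mathbb E[\Delta\Delta^\top]=\theta\Sigma. \tag{1}$$

With probability at least $1/2$, some weight becomes zero. The inverse-square probabilities are chosen so that the covariance is a multiple of $\Sigma$ whatever the current weights are.

### 3.2 Choice of Directions

**Nearest-neighbor rule.** Let $n(i)$ be a nearest other example to $i$ in $S$, at distance $\delta_i$. Use the vectors $v_i=(e_i-e_{n(i)})/\delta_i$ for $i\in S$. If some $\delta_i=0$, use only the vector $e_i-e_{n(i)}$ for that $i$.

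Thus $i$ is drawn with probability proportional to $(\delta_i\min\{q_i,q_{n(i)}\})^{-2}$. The two neighbors then bet the smaller of their weights on a fair coin.

**Kernel rule.** Let $K$ be the kernel matrix on $S$. For $\varepsilon>0$ and $\nu\in(0,\infty)^S$, put $D=\operatorname{diag}(\nu)$ and $Q=K+\varepsilon I+D$. Let $\Sigma$ be the inverse of $Q$ on $\mathbf 1^\perp$, that is,

$$x^\top\Sigma x=\max_{0\ne v\perp\mathbf 1}\frac{(x^\top v)^2}{v^\top Qv}. \tag{2}$$

Choose $\nu$ so that $\nu_i\Sigma_{ii}=1/2$ for all $i$. A monotone iteration finds such a $\nu$ (Appendix A.2). The rule returns a limit point of $\Sigma/\operatorname{tr}\Sigma$ as $\varepsilon\to0$.

**General rule.** For an arbitrary family $\mathcal F$, use the matrix provided by Lemma 4(a). It depends only on $\mathcal F$ and on the examples in $S$.

### 3.3 The Algorithm

> **Algorithm 1. Harmonic reservoir sampling, with pairwise OGD**
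>
> Input: $s\ge32$, a rule, $w_1\in\mathcal W$ and step sizes $\eta_t$.
>
> For $t=1,2,\dots$:
>
> 1. Receive $z_t$. If $t\ge2$, set $w_t=\Pi_{\mathcal W}\big(w_{t-1}-\eta_t\nabla\bar L_t(w_{t-1})\big)$.
> 2. Store $z_t$ with weight 1.
> 3. While at least $16s$ examples are stored:
>    - let $S$ be the $8s$ lightest ones;
>    - obtain $\Sigma$ from the rule and perform a transfer;
>    - delete the examples of weight zero.

The sampler consists of steps 2 and 3. Between arrivals it keeps only the stored examples and their real weights. Each arrival causes at most two transfers in expectation.

## 4. Variance and Regret Analysis

**Theorem 2.** *Let $s\ge32$. Under each of the three rules, Algorithm 1 stores at most $16s$ examples. For every stream and every $t$, $\hat\mu_t$ is an unbiased probability measure, and the following bounds hold.*

*(a) With the general rule for any family $\mathcal F$, every $f\in\mathcal F$ satisfies*
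$$\mathbb V_t(f)\le\frac{112}{s}\,\mathrm{res}_s(\mathcal F,t)^2 .$$

*(b) With the nearest-neighbor rule in any metric space, every 1-Lipschitz $f$ satisfies*
$$\mathbb V_t(f)\le\frac{150}{s}\,\mathrm{med}_s(t)^2 .$$

*(c) With the kernel rule, the feature map $\phi$ and every scalar function $h$ of RKHS norm at most 1 satisfy*
$$\mathbb V_t(\phi)\le\frac{112}{s}\,\mathrm{res}_s(\phi,t)^2,\qquad\mathbb V_t(h)\le\frac{28}{s^2}\,\mathrm{res}_s(\phi,t)^2 .$$

*(d) With any of the rules, every function $f$ satisfies*
$$\mathbb V_t(f)\le\frac1{2s}\cdot\frac1t\sum_{i\le t}\|f(z_i)-\mu_tf\|^2 .$$

**Remark 3.** Suppose the RKHS is the Sobolev space of order $\kappa>d/2$ on $[0,1]^d$, as for Matérn kernels. Interpolation on a grid gives $\mathrm{res}_s(\phi,t)=O(s^{1/2-\kappa/d})$ for every stream (Wendland, 2005). Part (c) then gives root mean squared error $O(s^{-\kappa/d})$ uniformly over the unit ball, and $O(s^{-\kappa/d-1/2})$ for each fixed function. These are the minimax rates of offline deterministic and randomized integration (Novak, 1988). One online buffer attains both.

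Theorem 2 follows from two lemmas, stated next, and is proved in Appendices A.4 and A.5.

### 4.1 Variance of the Transfers

For a matrix $\Sigma$ on $S$ and a vector $r\ge0$, define

$$[\Sigma]_r=\min_{I\subset S,\ |I|=4s}\ \sum_{i\in I}r_i^2\Sigma_{ii}.$$

The first lemma bounds the variance of one transfer by this quantity. A single matrix works for all residuals, so the algorithm need not know which one will be best in hindsight.

**Lemma 4.** *Let $|S|=8s$.*

*(a) For every family $\mathcal F$ there is an admissible $\Sigma$ with $\langle K_f,\Sigma\rangle\le8[\Sigma]_r$ for all $f\in\mathcal F$ and all $s$-residuals $r$ of $\mathcal F$ on $S$.*

*(b) The nearest-neighbor matrix is admissible. It satisfies $\langle K_f,\Sigma\rangle\le\frac{32}3[\Sigma]_r$ whenever $f$ is 1-Lipschitz and $r_i=\mathrm{dist}(z_i,C)$ with $|C|\le s$.*

*(c) The kernel rule is well defined and its matrix is admissible. For every $s$-residual $r$ of $\phi$ on $S$ and every $h$ in the unit ball of the RKHS,*
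$$\langle K_\phi,\Sigma\rangle\le8[\Sigma]_r,\qquad\langle K_h,\Sigma\rangle\le\tfrac2s[\Sigma]_r .$$

The second lemma shows that these quantities have a bounded sum, however many transfers take place.

**Lemma 5.** *Start with $t$ examples of weight 1. Perform any sequence of admissible transfers, each on $8s$ examples of positive weight chosen as a function of the past. Let $\Gamma_1,\Gamma_2,\dots$ be their conditional covariances. For every fixed $r\in\mathbb R_+^t$,*
$$\mathbb E\sum_k[\Gamma_k]_r\le\frac{14}{s}\Big(\sum_ir_i\Big)^2 .$$

The proofs are in Appendices A.2 and A.3.

**Remark 6.** Lemma 5 allows any schedule of transfers. Buffers built on disjoint data can therefore be merged by taking their union and running step 3. The variance bounds of Theorem 2 hold for every merge tree, with no dependence on its depth.

### 4.2 Comparison with Offline Sampling

An offline design of size $s$ draws counts $N_i\in\{0,1,2,\dots\}$ with means $p_i>0$ and $\sum_ip_i\le s$. Call it *negatively correlated* if

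$$\mathbb EN_iN_j\le p_ip_j\quad(i\ne j),\qquad\mathbb EN_i(N_i-1)\le p_i^2 .$$

This class contains stratified sampling with any allocation, independent importance sampling and determinantal sampling with a symmetric kernel. We also allow the design a control variate $g$ whose values span at most $s$ dimensions. Its estimate of $\mu_t\phi$ is

$$\mu_tg+\frac1t\sum_i\frac{N_i}{p_i}\big(\phi(z_i)-g(z_i)\big). \tag{3}$$

Both the design and $g$ may depend on the entire dataset.

**Theorem 7.** *Fix any $z_1,\dots,z_t$, in any order, and any $s\ge1$.*

*(a) In a Hilbert space, the nearest-neighbor rule with parameter $150s$ has $\mathbb V_t(f)\le\mathrm{Strat}_s(t)$ for every 1-Lipschitz $f$.*

*(b) For every kernel and every negatively correlated design of size $s$, the variance of (3) is at least $\mathrm{res}_{5s}(\phi,t)^2/(2s)$. The kernel rule with parameter $224s$ has $\mathbb V_t(\phi)$ at most this value.*

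*(c) Let the data lie in $\mathbb R^d$ and put $k=18\cdot12^ds$. Consider any randomized algorithm that knows the data and estimates $\mu_tf$ from $s$ adaptive evaluations of $f$. Its mean squared error is at least $s\,\mathrm{med}_k(t)^2/(4k^2)$ for some 1-Lipschitz $f:\mathbb R^d\to\mathbb R$. The nearest-neighbor rule with parameter $600k^2/s=2^{O(d)}s$ has at most this error for every 1-Lipschitz $f$.*

Some restriction on the design is necessary in part (b).

**Proposition 8.** *Suppose an online algorithm stores at most $b$ examples and outputs an unbiased probability measure on them. For the linear kernel, there is a stream on which its variance is at least $1/(18b)$, while an unbiased offline design with three points has variance zero.*

The proofs are in Appendices A.6 and A.7.

### 4.3 Regret of Pairwise Gradient Descent

The model $w_{t-1}$ depends on the buffer, so $\nabla\bar L_t(w_{t-1})$ need not be unbiased. Kar et al. (2013) identified this difficulty, and AlQuabeh et al. (2023) assume independence of model and buffer. The next theorem makes no such assumption.

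**Theorem 9.** *Let Assumption 1 hold, and let the stream be arbitrary.*

*(a) Under Assumption 2, the nearest-neighbor rule with $\eta_t=1/(M+\alpha(t-1))$ gives*
$$\mathbb E\mathcal R_T\le\frac{MR^2}2+\frac{G^2(1+\ln T)}{2\alpha}+\frac{600M^3}{\alpha^2}\sum_{t<T}\mathrm{Strat}_s(t).$$

*(b) Under Assumption 3, the kernel rule with $\eta_t=R/(G\sqrt T)$ gives*
$$\mathbb E\mathcal R_T\le RG\sqrt T+11B\sum_{t<T}\sqrt{\mathrm{tail}_s(t)/s}.$$

In (a), the optimal strata are chosen afresh for each $t$. Both versions use at most $16s$ gradients per round. The proof is in Appendix A.8.

## 5. Related Work

Buffers for pairwise learning were studied by Zhao et al. (2011) and Kar et al. (2013). The latter left the analysis of policies that inspect the data to future work. Yang et al. (2021) need only one stored example when the stream is i.i.d. The stratified buffer, and the benchmark that we compete with, come from AlQuabeh et al. (2023).

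VarOpt (Cohen et al., 2011) is an optimal reservoir for the average variance of subset sums, a setting without geometry. Cohen, Cormode and Duffield (2011) adapt such reservoirs to range structure. Unbiased transfers between units go back to the pivotal and cube methods of Deville and Tillé (1998, 2004). Grafström et al. (2012) apply them offline to nearest neighbors. Our admissibility condition is the sub-isotropy of Bansal and Garg (2017). Choosing an action with probability inversely proportional to its cost is the harmonic rule of Raghavan and Snir (1994). Our choice of $\nu$ resembles the leverage score reweighting of Cohen et al. (2015).

With one draw per stratum, the objective $\mathrm{Strat}_s$ is $\ell_2^2$ min-sum clustering, which is APX-hard (Karthik et al., 2024). Dallal and Krauthgamer (2026) study coresets for it. Streaming facility location gives approximate $s$-median solutions with $O(s\log t)$ stored points (Braverman et al., 2011). Our sampler does not construct a partition.

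Kernel thinning (Dwivedi and Mackey, 2021) has efficient streaming versions (Shetty et al., 2022). It uses equal weights, and its squared error bounds do not go below order $s^{-2}$. Hayakawa et al. (2022) obtain order $\mathrm{tail}_s$ with convex weights, given spectral features. The sampling theorem of Dolbeault et al. (2023) gives order $\mathrm{tail}_s/s$ offline with signed weights. We know of no earlier one-pass method that attains the latter bound with $O(s)$ stored examples.

The random-sign argument in Theorem 7(c) is Bakhvalov's (see Novak, 1988). The Voronoi bump functions used there are from Creutzig et al. (2009).

## 6. Conclusion

An online buffer can match offline variance reduction with a constant factor more points. It does so on every fixed stream and at every time, while remaining unbiased and positively weighted. We have not optimized the constants or run experiments, and we claim no running time for the general rule. We leave open whether the same data-dependent bounds hold when new examples are chosen in response to the buffer.

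## Appendix A. Proofs

### A.1 Proof of Lemma 1

Put $R_j=\sum_{i\in C_j}\|z_i-\bar z_j\|$. There are at most $s$ strata, so $\sum_jR_j\ge t\,\mathrm{med}_s(t)$. Two applications of Cauchy–Schwarz give

$$\sum_j\frac{|C_j|}{n_j}\sum_{i\in C_j}\|z_i-\bar z_j\|^2\ge\sum_j\frac{R_j^2}{n_j}\ge\frac1s\Big(\sum_jR_j\Big)^2 .$$

For the second claim, project the vectors $\phi(z_i)$ on their top $s-1$ uncentered principal directions. The norms of the errors form an $s$-residual with mean square $\mathrm{tail}_s(t)$. Apply Jensen's inequality. ∎

### A.2 Proof of Lemma 4

**Part (b).** Each $v_i$ is orthogonal to $\mathbf 1$ and has two nonzero entries. Hence $v_iv_i^\top\preceq2\operatorname{diag}(v_iv_i^\top)$, and $\Sigma$ is admissible.

If some $\delta_i=0$, then $\langle K_f,\Sigma\rangle=0$. Otherwise

$$\langle K_f,\Sigma\rangle=\sum_{i\in S}\frac{\|f(z_i)-f(z_{n(i)})\|^2}{\delta_i^2}\le8s,\qquad\Sigma_{ii}\ge\delta_i^{-2}.$$

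Group the examples of $S$ by their nearest center in $C$. In each group, set aside an example closest to the center. Every remaining $i$ has $\delta_i\le2r_i$, and so $r_i^2\Sigma_{ii}\ge1/4$. Any $I$ of size $4s$ contains at least $3s$ remaining examples. Thus $[\Sigma]_r\ge3s/4$, which proves (b).

**Part (c).** We first construct $\nu$. By (2), $1/\Sigma_{ii}=\nu_i+\pi_i(\nu)$, where

$$\pi_i(\nu)=\min\Big\{v^\top(K+\varepsilon I)v+\sum_{j\ne i}\nu_jv(j)^2\ :\ v\perp\mathbf 1,\ v(i)=1\Big\}.$$

The map $\pi$ is continuous and coordinatewise nondecreasing, and $\pi_i\ge\varepsilon$. Let $c_0=4\|K+\varepsilon I\|$. The test vector with $v(j)=-1/(m-1)$ for $j\ne i$ has squared norm at most 2. It shows that

$$\pi_i(c_0\mathbf 1)\le c_0/2+c_0/(m-1)\le c_0.$$

The iteration $\nu\leftarrow\pi(\nu)$, started at $c_0\mathbf 1$, therefore decreases to a fixed point $\nu\ge\varepsilon\mathbf 1$. At this point $\nu_i\Sigma_{ii}=1/2$.

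From (2) and $Q\succeq D$ we obtain $\Sigma\mathbf 1=0$ and

$$0\preceq\Sigma\preceq D^{-1}=2\operatorname{diag}(\Sigma)\preceq I/\varepsilon.$$

So $\Sigma$ is admissible. Also $\langle Q,\Sigma\rangle=m-1$ and $\langle D,\Sigma\rangle=m/2$. For $\|h\|\le1$ we have $(\sum_iv(i)h(z_i))^2\le v^\top Kv$. Together with (2), these facts give

$$\langle K,\Sigma\rangle\le4s,\qquad\langle K_h,\Sigma\rangle\le1. \tag{4}$$

Now fix an $s$-residual $r$ with basis $a_1,\dots,a_s$, and a set $I\subset S$ of size $4s$. Let $K'$ be the Gram matrix of the error vectors $\phi(z_i)-\sum_ja_j(i)\beta_j$, so that $K'_{ii}\le r_i^2$.

Let $U$ be the space of vectors supported on $I$ and orthogonal to all the $a_j$. Then $U\subset\mathbf 1^\perp$ and $\dim U\ge3s$. The quadratic forms of $K$ and $K'$ agree on $U$.

Choose a $D$-orthonormal basis $(u_j)$ of $U$ that diagonalizes the form $K'+\varepsilon I$, with diagonal values $b_j\ge0$. Restricting the maximum in (2) to $U$ shows that $\Sigma\succeq\sum_ju_ju_j^\top/(1+b_j)$. Therefore

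$$2s=\sum_{i\in I}\nu_i\Sigma_{ii}\ge\sum_j\frac1{1+b_j}\ge3s-\sum_jb_j. \tag{5}$$

By $D$-orthonormality, $\sum_ju_ju_j^\top\preceq D^{-1}$ as matrices on $I$. Hence

$$\sum_jb_j=\Big\langle K'+\varepsilon I,\sum_ju_ju_j^\top\Big\rangle\le\sum_{i\in I}\frac{r_i^2+\varepsilon}{\nu_i}=2\sum_{i\in I}(r_i^2+\varepsilon)\Sigma_{ii}.$$

Combining this with (5) yields

$$\sum_{i\in I}(r_i^2+\varepsilon)\Sigma_{ii}\ge s/2. \tag{6}$$

By (4) and (6), both inequalities of part (c) hold with $[\Sigma]_r+\varepsilon\operatorname{tr}\Sigma$ in place of $[\Sigma]_r$. Divide by $\operatorname{tr}\Sigma$ and let $\varepsilon\to0$. The admissible matrices of trace 1 form a compact set. So a limit point exists, and it satisfies (c) for all $r$ and $h$.

*Finite implementation.* One may keep $\varepsilon>0$ fixed and stop the iteration as soon as $\pi(\nu)\ge\nu/2$. Until then some coordinate halves in each iteration, so $1+m\log_2(c_0/\varepsilon)$ matrix inversions suffice. At termination, $1/2\le\nu_i\Sigma_{ii}\le2/3$. Admissibility and (4) persist, and (6) holds with $s/6$ on the right. This triples the constants in Theorem 2(c) and adds $\sqrt\varepsilon$ to $\mathrm{res}_s$.

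**Part (a).** If $\mathcal F$ is empty or has no $s$-residual on $S$, take $\Sigma=I-\mathbf 1\mathbf 1^\top/m$.

Otherwise, let $\mathcal G_\varepsilon$ be the set of admissible matrices $\Sigma\preceq I/\varepsilon$ that satisfy (6) for all $s$-residuals of $\mathcal F$ and all index sets of size $4s$. Condition (6) keeps these matrices away from zero, so $\mathcal G_\varepsilon$ is convex and compact. Let $\mathcal K$ be the convex hull of $\{K_f:f\in\mathcal F\}$.

An element $K=\sum_lc_lK_{f_l}$ of $\mathcal K$ is the Gram matrix of $\phi=\bigoplus_l\sqrt{c_l}f_l$. Every $s$-residual of $\mathcal F$ is an $s$-residual of this $\phi$, because the basis $(a_j)$ is common to all the $f_l$. The construction in part (c) therefore gives a matrix $\Sigma\in\mathcal G_\varepsilon$ with $\langle K,\Sigma\rangle\le4s$.

We apply the minimax theorem for a bilinear function on two convex sets, one of which is compact:

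$$\min_{\Sigma\in\mathcal G_\varepsilon}\sup_{K\in\mathcal K}\langle K,\Sigma\rangle=\sup_{K\in\mathcal K}\min_{\Sigma\in\mathcal G_\varepsilon}\langle K,\Sigma\rangle\le4s.$$

A minimizer satisfies $\langle K_f,\Sigma\rangle\le8([\Sigma]_r+\varepsilon\operatorname{tr}\Sigma)$ for all $f$ and $r$. Normalize the trace and take a limit point as before. ∎

### A.3 Proof of Lemma 5

The claim is trivial if $r=0$. Otherwise put $\gamma=1/(2s)$ and $\xi=1/(\gamma\|r\|_1)$. Consider the potential

$$\Phi(q)=\prod_{i=1}^t(1+\xi r_iq_i)^\gamma .$$

It is always at least 1. Initially it is at most $\exp(\gamma\xi\|r\|_1)=e$.

**The potential decreases in expectation.** Condition on the past and consider one transfer $\Delta$ on $S$, with covariance $\Gamma$. Define

$$c_i=\frac{\xi r_i}{1+\xi r_iq_i},\qquad y_i=c_i\Delta_i,\qquad Y=\gamma\sum_{i\in S}y_i,\qquad Z=\frac\gamma4\sum_{i\in S}y_i^2 .$$

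By (1), $|y_i|<1$. Since $\gamma m=4$, we have $|Y|\le4$ and $0\le Z\le1$. The inequality $\ln(1+y)\le y-y^2/4$, valid on $(-1,1]$, gives

$$\frac{\Phi(q+\Delta)}{\Phi(q)}=\prod_{i\in S}(1+y_i)^\gamma\le e^{Y-Z}.$$

Changing the sign of $\Delta$ changes the sign of $Y$ and preserves $Z$. Moreover, $\cosh Y\le1+2Y^2$ on $[-4,4]$ and $e^{-Z}\le1-Z/2$ on $[0,1]$. Hence

$$\mathbb E\,\frac{\Phi(q+\Delta)}{\Phi(q)}\le\mathbb E\big[e^{-Z}\cosh Y\big]\le1-\tfrac12\mathbb EZ+2\,\mathbb EY^2 .$$

Let $\sigma^2=\sum_{i\in S}c_i^2\Gamma_{ii}$. Then $\mathbb EZ=\gamma\sigma^2/4$. Admissibility gives $\mathbb EY^2=\gamma^2c^\top\Gamma c\le2\gamma^2\sigma^2$. Since $\gamma\le1/64$, we conclude that

$$\Phi(q)-\mathbb E\Phi(q+\Delta)\ge\frac\gamma{16}\,\Phi(q)\,\sigma^2. \tag{7}$$

**The decrease pays for $[\Gamma]_r$.** Let $I$ consist of the $4s$ indices of $S$ with the smallest values of $r_iq_i$. For each $i\in I$, the factors of $\Phi$ indexed by $S\setminus I$ alone give

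$$\Phi(q)\ge(1+\xi r_iq_i)^{4s\gamma}=(1+\xi r_iq_i)^2 .$$

Thus $\Phi(q)c_i^2\ge\xi^2r_i^2$ for $i\in I$. The right side of (7) is therefore at least $\frac{\gamma\xi^2}{16}[\Gamma]_r$.

Summing over the transfers and using monotone convergence,

$$\mathbb E\sum_k[\Gamma_k]_r\le\frac{16(e-1)}{\gamma\xi^2}=\frac{8(e-1)}s\|r\|_1^2\le\frac{14}s\|r\|_1^2 .\qquad∎$$

### A.4 Proof of Theorem 2, Parts (a)–(c)

Fix $t$. Give all of $z_1,\dots,z_t$ weight 1 from the start, leaving each untouched until it arrives. The run up to time $t$ is then a sequence of transfers as in Lemma 5.

Each transfer deletes an example with probability at least $1/2$, so the sequence is almost surely finite. By (1), the weight vector is a martingale with nonnegative entries that sum to $t$. It is bounded, so the final weights satisfy

$$\mathbb Eq=\mathbf 1,\qquad\operatorname{Cov}(q)=\mathbb E\sum_k\Gamma_k,\qquad t^2\,\mathbb V_t(f)=\mathbb E\sum_k\langle K_f,\Gamma_k\rangle. \tag{8}$$

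Here each $\Gamma_k$ is extended by zeros outside its set $S$.

For (a), fix an $s$-residual $r$ on $\{1,\dots,t\}$. It restricts to a residual on every set $S$ that the algorithm uses. Each $\Gamma_k$ is a positive multiple of the matrix from Lemma 4(a), so $\langle K_f,\Gamma_k\rangle\le8[\Gamma_k]_r$. Lemma 5 and (8) give $t^2\mathbb V_t(f)\le112\|r\|_1^2/s$. Take the infimum over $r$.

Parts (b) and (c) follow in the same way from Lemma 4(b) and 4(c). For (b), take $r_i=\mathrm{dist}(z_i,C)$ and note that $14\cdot32/3<150$. ∎

### A.5 Certificate of Variance Reduction: Theorem 2(d)

If $t<16s$, no transfer has occurred and the variance is zero.

Otherwise, consider any transfer up to time $t$. Each participating example is no heavier than $8s$ other stored examples, so its weight is at most $t/(8s)$. A transfer at most doubles a weight. Hence $q_i\le t/(4s)$ throughout, and

$$\operatorname{Var}(q_i)\le\frac t{4s}\,\mathbb Eq_i=\frac t{4s}.$$

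By (8) and admissibility,

$$\operatorname{Cov}(q)\preceq2\operatorname{diag}(\operatorname{Cov}(q))\preceq\frac t{2s}I.$$

The weights sum to $t$, so $\mathbb V_t(f)=\mathbb V_t(f-\mu_tf)$. Pair the last matrix inequality with the Gram matrix of $f-\mu_tf$ and divide by $t^2$. ∎

### A.6 Proof of Theorem 7

Part (a), and the upper bounds in (b) and (c), follow from Theorem 2 and Lemma 1, because $\mathrm{med}_s$ and $\mathrm{res}_s$ are nonincreasing in $s$. It remains to prove the two lower bounds.

**Part (b).** Let $P=\operatorname{diag}(p)$ and write $\operatorname{Cov}(N)=P-H$. Negative correlation and nonnegativity of the integer counts give $0\le H_{ij}\le p_ip_j$ for all $i,j$, including $i=j$.

Put $A=P^{-1/2}HP^{-1/2}$. Since $\operatorname{Cov}(N)\succeq0$, we have $A\preceq I$ and $\sum_{i,j}H_{ij}\le\sum_ip_i\le s$. Therefore

$$\|A\|_F^2=\sum_{i,j}\frac{H_{ij}^2}{p_ip_j}\le\sum_{i,j}H_{ij}\le s.$$

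So fewer than $4s$ eigenvalues of $A$ exceed $1/2$. If $\Pi$ projects on the orthogonal complement of their eigenvectors, then $I-A\succeq\Pi/2$.

Let $\psi_i=(\phi(z_i)-g(z_i))/\sqrt{p_i}$ and $r_i=\sqrt{p_i}\,\|\sum_j\Pi_{ij}\psi_j\|$. Then $r$ is a $5s$-residual of $\phi$. Indeed, $g$ uses at most $s$ basis vectors, the removed eigenvectors (multiplied by $P^{1/2}$) use at most $4s-1$, and $\mathbf 1$ is one more. The variance of (3) is

$$\frac1{t^2}\langle K_\psi,I-A\rangle\ge\frac1{2t^2}\sum_i\frac{r_i^2}{p_i}\ge\frac{\|r\|_1^2}{2st^2}\ge\frac{\mathrm{res}_{5s}(\phi,t)^2}{2s}.$$

**Part (c).** Put $\tau=\mathrm{med}_k(t)/k$, and assume $\tau>0$. We construct $2s$ nonnegative 1-Lipschitz functions, positive on disjoint sets, each of $\mu_t$-mean at least $\tau/2$.

Any signed sum of nonnegative 1-Lipschitz functions that are positive on disjoint sets is 1-Lipschitz. This is because a segment joining two of those sets contains a point where both functions vanish.

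Let the nonempty finite set $C$ minimize $\mu_t\,\mathrm{dist}(\cdot,C)+\tau|C|$, and put $r=\mathrm{dist}(\cdot,C)$.

*Case 1: $|C|>k$.* For $c\in C$, take $b_c=\frac12\big(\mathrm{dist}(\cdot,C\setminus\{c\})-\|\cdot-c\|\big)_+$. These functions are positive on disjoint Voronoi cells. Deleting $c$ does not improve the objective, so $2\mu_tb_c\ge\tau$.

*Case 2: $|C|\le k$.* Now $\mu_tr\ge k\tau$. Scan the data points with $r>0$ in decreasing order of $r$. Keep $x$ unless an already kept $x'$ has $\|x-x'\|\le r(x')/8$. For each kept $x$, let $b_x=(r(x)/4-\|\cdot-x\|)_+$. These functions have three properties.

1. Every data point $z$ with $r(z)>0$ lies within $r(x)/8$ of a kept $x$. Then $b_x(z)\ge r(x)/8\ge r(z)/9$. Hence $\sum_x\mu_tb_x\ge k\tau/9$.
2. Where $b_x(z)>0$, we have $r(z)-\|z-x\|\ge r(x)-2\|z-x\|\ge2b_x(z)$. Adding $x$ to $C$ does not improve the objective, so $\mu_tb_x\le\tau/2$.
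3. Suppose $x'$ was kept before $x$, and $b_x$ and $b_{x'}$ are positive at a common point. Then $\|x-x'\|<(r(x)+r(x'))/4$ and $r(x')\le r(x)+\|x-x'\|$, so $\|x-x'\|<2r(x)/3$. All such $x'$, together with $x$, are $r(x)/8$-separated. By a volume comparison they number at most $12^d$.

By property 3, greedy coloring divides the functions into at most $12^d$ classes, within each of which they are positive on disjoint sets. By property 1, some class has total mean at least $k\tau/(9\cdot12^d)=2s\tau$. By property 2, we can form $2s$ disjoint groups from this class, each with total mean in $[\tau/2,\tau)$. The sums over these groups are the required functions.

In either case, let $f$ be the sum of the $2s$ functions with independent fair signs. An evaluation reveals at most one sign. After $s$ evaluations, at least $s$ signs remain independent and fair, so the conditional variance of $\mu_tf$ is at least $s\tau^2/4$. Some choice of signs therefore forces mean squared error at least $s\tau^2/4$. ∎

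### A.7 Proof of Proposition 8

Let $N=b^2$. The stream presents orthonormal vectors $e_1,\dots,e_{2N}$. It then presents $-(e_i+e_j)$ for each pair $\{i,j\}$ of a uniformly random perfect matching. The mean of the stream is zero.

Offline, choose a uniform pair of the matching and give mass $1/3$ to each of its three vectors. This design is unbiased and has no error.

Let $J$ be the set stored by the online algorithm after $2N$ steps. It is independent of the matching, so it contains a matched pair with probability at most $\binom b2/(2N-1)\le1/3$. Let $E$ be the complementary event.

Let $\omega_i$ be the final mass on $e_i$, and put $X=\sum_{i\in J}\omega_i\le1$. Unbiasedness gives $\mathbb EX=2/3$, so $\mathbb E[X\mathbf 1_E]\ge1/3$.

For $i\in J$ with partner $j$, consider the direction $(e_i-e_j)/\sqrt2$. On $E$ these directions are orthonormal, and the estimate has component $\omega_i/\sqrt2$ along the $i$th. Its squared norm is therefore at least $X^2/(2b)$. By Jensen's inequality, the variance averaged over matchings is at least $1/(18b)$. Some fixed matching attains this bound. ∎

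### A.8 Proof of Theorem 9

The buffer is a probability measure, so $\bar L_t$ inherits the convexity, smoothness and gradient bounds of $\ell$. Unbiasedness gives $\mathbb E\bar L_t(w)=L_t(w)$ for every deterministic $w$. Hence

$$\mathbb E\mathcal R_T=\mathbb E\sum_{t=2}^T\big(\bar L_t(w_{t-1})-\bar L_t(w^*)\big)+\mathbb E\sum_{t=2}^T(L_t-\bar L_t)(w_{t-1}). \tag{9}$$

Expanding the square in the projected update gives the usual OGD inequality, with $\alpha=0$ in part (b):

$$\bar L_t(w_{t-1})-\bar L_t(w^*)\le\frac{\eta_t^{-1}-\alpha}2\|w_{t-1}-w^*\|^2-\frac{\eta_t^{-1}}2\|w_t-w^*\|^2+\frac{\eta_tG^2}2 .$$

By telescoping, the first sum in (9) is at most $MR^2/2+G^2(1+\ln T)/(2\alpha)$ in part (a), and at most $RG\sqrt T$ in part (b). We now bound the second sum.

**Part (b).** For all $w\in\mathcal W$ simultaneously, $|(L_t-\bar L_t)(w)|\le B\|\hat\mu_{t-1}\phi-\mu_{t-1}\phi\|$. Apply Jensen's inequality, Theorem 2(c) and Lemma 1, and use $\sqrt{112}<11$.

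**Part (a).** Let $w_t^\circ$ be the iterates of the same method run on the exact losses $L_t$, starting from $w_1$. They are deterministic. Put

$$d_t=\|w_t-w_t^\circ\|,\qquad\epsilon_t=\|\nabla\bar L_t(w_{t-1}^\circ)-\nabla L_t(w_{t-1}^\circ)\|.$$

The function $\nabla\ell(w^\circ_{t-1},z_t,\cdot)$ is fixed and $M$-Lipschitz. Theorem 2(b) and Lemma 1 therefore give

$$\mathbb E\epsilon_t^2\le150M^2\,\mathrm{Strat}_s(t-1). \tag{10}$$

Since $\eta_t\le1/M$, a projected gradient step on $\bar L_t$ contracts distances by the factor $1-\eta_t\alpha$. Thus $d_t\le(1-\eta_t\alpha)d_{t-1}+\eta_t\epsilon_t$. Because $\eta_t^{-1}-\alpha=\eta_{t-1}^{-1}$ and $d_1=0$, this gives

$$d_t\le\frac1{\alpha(t-1)}\sum_{j=2}^t\epsilon_j.$$

Hardy's inequality then yields $\sum_td_t^2\le4\alpha^{-2}\sum_t\epsilon_t^2$.

By smoothness of $L_t$ and convexity of $\bar L_t$,

$$(L_t-\bar L_t)(w_{t-1})\le(L_t-\bar L_t)(w_{t-1}^\circ)+\epsilon_td_{t-1}+\frac M2d_{t-1}^2 .$$

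The first term on the right has mean zero. By Cauchy–Schwarz and $\alpha\le M$, the other two terms sum over $t$ to at most

$$\Big(\frac2\alpha+\frac{2M}{\alpha^2}\Big)\sum_t\epsilon_t^2\le\frac{4M}{\alpha^2}\sum_t\epsilon_t^2 .$$

Taking expectations and using (10) completes the proof. ∎
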